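# THE OPTIMAL DIMENSION-FREE RATE FOR THE FRANK-WOLFE GAP UNDER UNIMODALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The unimodal Frank-Wolfe algorithm of Chen and Mitra reduces the dual gap of a smooth non-convex objective to $O(1/\sqrt t)$ in $t$ iterations. This paper improves that rate. Consider non-negative unimodal vectors of bounded mass in $\mathbb R^n$, and an objective whose gradient is Lipschitz with respect to the $\ell_p$ norm, $1<p<\infty$. A deterministic projection-free algorithm is shown to reach a gap of $O(t^{-1/2}(\log t)^{-\beta})$, where $\beta=\max\{3/2,\,2-1/p\}$, using $t$ evaluations of the objective and its gradient. The constant does not depend on $n$, and the arithmetic cost is $O(nt)$. When the mass is fixed and $n\ge C_p\log^2t$, a matching lower bound is proven for all randomized first-order algorithms.

***Index Terms*—** Unimodal, Frank-Wolfe algorithm, non-convex optimization, oracle complexity, lower bound

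## 1. INTRODUCTION

Many signals are known to have a single peak although no parametric model for them is available. Examples include the received power along a line passing a source [1] and concentration profiles in chemometrics [2]. Estimating such a signal leads to the problem

$$\mathscr P:\quad \text{minimize } f(x)\quad\text{subject to } x\in\mathcal X=\mathcal K_1\cup\dots\cup\mathcal K_n .$$

Here $\mathcal M=\{x\in\mathbb R^n_+:a\le\|x\|_1\le b\}$ with $0\le a\le b$ and $0<b<\infty$, and

$$\mathcal K_s=\{x\in\mathcal M:\ x_1\le\dots\le x_s\ge\dots\ge x_n\}.$$

Neither $f$ nor $\mathcal X$ need be convex. Cost is measured in *calls*, each of which returns $f(x)$ and $\nabla f(x)$.

**Relation to Prior Work:** Let $L$ be the smoothness constant, and let $h_0$ bound the initial suboptimality. Extending the analysis of [3], Chen and Mitra [1, Theorem 2] bound a dual gap for $\mathscr P$ by $\max\{\sqrt{2h_0C_f},2h_0\}/\sqrt{t+1}$, where the curvature constant $C_f$ is of order $Lb^2$. We know of no later improvement for $\mathscr P$. Without constraints, the rate $1/\sqrt t$ for the gradient norm is optimal in high dimension [4], in logarithmic dimension [5], and even in dimension seven [6]; see also [7]. On a cube, grid search and cutting give faster rates [7–9], but these gains disappear as the dimension grows.

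Several ideas below come from this literature. Starting descent from the best point of a grid is due to Vavasis [8], and confining descent between searched sections is the cut-and-flow idea of Bubeck and Mikulincer [9]. Unbiased rounding is used to analyze grids in [7, 10], and our adaptive partition is in the style of Birman and Solomjak [11]. The lower bound uses hidden directions as in [4]. Recursive hard functions, analyzed by charging for the subtrees that a lucky query skips, appear in [5, 6], and [5] also gives each level its own coordinates.

**Our Contributions:** For smoothness in $\ell_p$, $1<p<\infty$, define

$$\mathcal R(t)=\sqrt{\frac{Lb^2}{t}\,\min\Big\{h_0,\ \frac{Lb^2}{(\log t)^{2\beta}}\Big\}},\qquad \beta=\max\Big\{\frac32,\ 2-\frac1p\Big\}.$$

First, we attain $O(\mathcal R(t))$ in every dimension, for a gap at least as large as that of [1]. The main tool is a grid for $\mathcal K_s$ whose size does not depend on $n$. Second, we prove a lower bound $\Omega(\mathcal R(t))$ when $a=b$ and $n\ge C\log^2t$. This needs a hard function that fits inside a unimodal set, which is thin in most directions. Together, the two results determine the best dimension-free rate jointly in $t$, $L$ and $h_0$.

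Throughout, $C,c>0$ and all implied constants depend only on $p$. By rescaling, we take $b=1$.

## 2. ALGORITHM DESIGN

### 2.1. Review of the Unimodal Frank-Wolfe Step

**Assumption 1** (Smoothness). *Let $1<p<\infty$ and $1/p+1/q=1$. The function $f$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|_q\le L\|x-y\|_p$ on $\mathcal M$ for a known $L>0$.*

It follows that, for $x,y\in\mathcal M$,

$$|f(y)-f(x)-\nabla f(x)^T(y-x)|\le \tfrac L2\|y-x\|_p^2. \tag{1}$$

Applying (1) twice at $z\in\mathcal M$ gives

$$f(y)\le f(x)+L\delta^2\quad\text{if }\ \nabla f(z)^T(y-x)\le0\ \text{ and }\ \|x-z\|_p,\|y-z\|_p\le\delta. \tag{2}$$

Write $f^*=\min_{\mathcal X}f$ and $\phi(s)=\min_{\mathcal K_s}f$, with $\phi(s)=\infty$ for $s\notin[1,n]$. The set of modes $I(x)=\{s:x\in\mathcal K_s\}$ of $x\in\mathcal X$ is an interval. Let $\widetilde{\mathcal K}_s$ consist of the vectors in $\mathcal M$ that are non-decreasing on $[1,s-1]$ and non-increasing on $[s+1,n]$. Define

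$$g_s(x)=\max_{w\in\widetilde{\mathcal K}_s}\nabla f(x)^T(x-w),\qquad g(x)=\max_{s\in I(x)}g_s(x).$$

The gap of [1] maximizes over a subset of $\widetilde{\mathcal K}_s$ for one mode $s$. It is therefore at most $g(x)$, and it equals $g_s(x)$ when $a=b$.

Let $u_J$ be the uniform probability vector on an interval $J$, and put $u_j=u_{[1,j]}$. The following step is essentially that of [1].

**Proposition 1.** *Let $x\in\mathcal X$ satisfy $f(x)-f^*\le4L$. From $\nabla f(x)$, one can compute in $O(n)$ operations both $g(x)$ and a point $x'\in\mathcal X$ that has a mode within distance one of $I(x)$ and satisfies $f(x')\le f(x)-g(x)^2/(16L)$.*

*Proof.* Decomposing into level sets shows that $\widetilde{\mathcal K}_s$ is the convex hull of the points $\alpha u_J$, where $\alpha\in\{a,1\}$ and $J$ ends at $s-1$, equals $\{s\}$, or starts at $s+1$. If $I(x)=[l,r]$, it suffices to examine intervals ending at $l-1$, singletons in $[l,r]$, and intervals starting at $r+1$. The other candidates are disjoint unions of these.

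Let $s$ and $w=\alpha u_J$ attain $g=g(x)$. Put $x'=x+\lambda(w-x)$ with $\lambda=\min\{1,g/(4L)\}$. Of the inequalities defining mode $s$, at most one can fail for $x'$, and it involves $x'_s$. Thus $x'$ has mode $s-1$, $s$ or $s+1$.

By (1), $f$ decreases by at least $\lambda g-2L\lambda^2$. This equals $g^2/(8L)$ if $g\le4L$. Otherwise it is at least $g/2$, which forces $g\le8L$ and again gives the claim. □

### 2.2. Rounding Properties of the Unimodal Set

Fix an integer $k\ge2$ and put $m=\lceil k^{2q}\rceil$, so that $\|u_J\|_p\le k^{-2}$ whenever $|J|\ge m$. A *mixture* is a vector $v=\sum_j(F_j-F_{j-1})u_j$, where $0=F_0\le F_1\le\cdots$ and $F_j=1$ for large $j$.

**Proposition 2.** *There is an explicit list of $e^{O(k)}$ sequences, depending only on $k$ and $p$, with the following property. Every mixture $v$ can be rounded to a random mixture $v'$, supported within the support of $v$, such that $(F'_1,\dots,F'_{m-1})$ is in the list and*

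$$\mathbb E\varphi(v')\le\varphi(v)+CLk^{-2\beta}$$

*for every $\varphi$ that satisfies (1) on the mixtures so supported.*

*Proof.* For any two mixtures, put $h_j=(F_j-F'_j)/(j+1)$. Summation by parts gives $(v-v')_i=\sum_{j\ge i}h_j/j-h_{i-1}$. The dual form of Hardy's inequality [12] states that $\|(\sum_{j\ge i}h_j/j)_i\|_p\le p\|h\|_p$. Hence

$$\|v-v'\|_p\le(p+1)\Big(\sum_j|F_j-F_j'|^pj^{-p}\Big)^{1/p}. \tag{3}$$

*Partition.* For an open dyadic interval $E$, let $\mu(E)=\sum_{j:F_j\in E}j^{-p}$. Starting from $(0,1)$, bisect $E$ whenever $|E|\mu(E)^{1/p}>k^{-2}$. Since $\sum_{j\ge\nu}j^{-p}\le C\nu^{1-p}$, the number of bisected intervals of length $2^{-l}$ that contain none of $F_1,\dots,F_{\nu-1}$ is at most

$$\min\{2^l,\ C\nu^{1-p}(k^22^{-l})^p\}. \tag{4}$$

Taking $\nu=\lceil k^22^{-l}\rceil$ shows that at most $\min\{2^l,Ck^22^{-l}\}$ intervals of this length are bisected in all. There are thus $O(\log k)$ generations and $O(k)$ final intervals.

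*Rounding.* For each final interval $E$, independently draw $\xi$ uniformly from $E$. Move each $F_j\in E$ to the right endpoint if $F_j\ge\xi$, and to the left endpoint otherwise. This preserves monotonicity, means, and the values equal to one. In particular, the linear term in (1) has mean zero.

By (3), treating one interval moves $v$ by $O(k^{-2})$. Applying (1) after each interval bounds the expected increase of $\varphi$ by $O(Lk^{-3})$. Treating all intervals at once moves $v$ by $O(k^{1/p-2})$, which gives the bound $O(Lk^{2/p-4})$. The smaller of the two is $O(Lk^{-2\beta})$.

*Counting.* An endpoint in $(F_\nu,1)$ is the midpoint of a bisected interval that either contains $F_\nu$ or lies to its right. There are $O(\log k)$ intervals of the first kind. Summing (4) over $l$ bounds the number of the second kind by

$$C(\nu^{1-p}k^{2p})^{1/(p+1)}=Ck(k/\nu)^\gamma,\qquad\gamma=\tfrac{p-1}{p+1}.$$

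So for $j\ge2^ik$, the value $F'_j$ is among the $H_i=\lceil C(k2^{-\gamma i}+\log k)\rceil$ largest endpoints.

For each of the $e^{O(k)}$ dyadic partitions with $O(k)$ intervals, list all non-decreasing sequences of endpoints that obey these restrictions. The indices $j<k$ admit $e^{O(k)}$ choices. The indices in $[2^ik,2^{i+1}k)$ admit at most $\binom{2^ik+H_i}{H_i}\le e^{C(i+1)H_i}$ choices. Only $O(\log k)$ values of $i$ occur below $m$, so $\sum_i(i+1)H_i=O(k+\log^3k)=O(k)$. □

Let $\mathcal K_{\rm flat}=\{x\in\mathcal X:|I(x)|\ge m\}$. We call each of the following procedures a *probe*.

**Proposition 3.** *There is a constant $C_0$ such that, with $\Delta=C_0Lk^{-2\beta}$, each of the following takes at most $e^{C_0k}$ calls in $\mathcal X$ and $ne^{C_0k}$ operations:*

*(i) given $s\in[1,n]$, finding $y\in\mathcal X$ with mode $s$ or $s+1$ and $f(y)\le\phi(s)+\Delta$;*

*(ii) if $n\ge m$, finding $y\in\mathcal X$ with $f(y)\le\min_{\mathcal K_{\rm flat}}f+\Delta$.*

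*Proof.* (i) Write a minimizer over $\mathcal K_s$ as $\alpha(\rho v^-+(1-\rho)v^+)$, with $\alpha\in[a,1]$ and $\rho\in[0,1]$. Here $v^-$ is a mixture of intervals ending at $s$, and $v^+$ is a mixture of intervals starting at $s+1$; if $s=n$, take $\rho=1$. Every vector of this form has mode $s$ or $s+1$.

Round $\alpha$ and then $\rho$, without bias, to $k^2+1$ equally spaced values spanning their ranges. By (1), this costs $O(Lk^{-4})$ in expectation. Then apply Proposition 2 to $v^-$ and $v^+$ in turn. Some outcome $x'$ satisfies $f(x')\le\phi(s)+CLk^{-2\beta}$.

Shortening to length $m$ every longer interval in $x'$ gives a point $z$ determined by $\alpha$, $\rho$ and two members of the list. The probe queries all $e^{O(k)}$ such points that fit in $[1,n]$. For each, it forms $y$ by replacing, on each side, the interval of length $m$ with the interval of length at least $m$ on that side whose average of $\nabla f(z)$ is smallest. It evaluates all these $y$ and returns the best. For the $z$ obtained from $x'$, inequality (2) gives $f(y)\le f(x')+4Lk^{-4}$.

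(ii) Each point of $\mathcal K_{\rm flat}$ is a convex combination of points $\alpha u_J$ with $\alpha\in\{a,1\}$ and $m\le|J|<2m$. Minimize $\nabla f(u_m)^Ty$ over these $O(nm)$ points, and apply (2) with $\delta=2k^{-2}$. □

### 2.3. Algorithm Design

Probing every mode would cost a factor of $n$. Algorithm 1 instead uses a few probes to confine the mode. Given a budget $t$, set

$$k=\lfloor\log t/(4C_0)\rfloor,\qquad Q=\lceil\sqrt t\,\rceil,\qquad\tau=\lfloor t/6\rfloor.$$

A *run* consists of $\tau$ steps of Proposition 1. If a run lowers $f$ by at most $2\Delta$, the algorithm stops and returns the iterate of that run with the smallest gap. Probes of empty sets and of indices outside $[1,n]$ are skipped.

**Algorithm 1** Unimodal Frank-Wolfe with probes

1. Given $x^{(0)}\in\mathcal X$, minimize $\nabla f(x^{(0)})^Ty$ over $\mathcal M$, choosing a multiple $y$ of a coordinate vector. Let $x$ be the better of $x^{(0)}$ and $y$.
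2. Probe $\mathcal K_{\rm flat}$, keep the better of $x$ and the result, and perform a run.
3. Pick $s\in I(x)$, and probe $l=s-Q^3$ and $r=s+Q^3$. If a result has value at most $f(x)-\Delta$, move to it and repeat this step. Otherwise perform a run.
4. For $h=Q^2,Q,1$ in turn: probe $l+h,l+2h,\dots,r-h$, keep the best of $x$ and the results, and perform a run. Then replace $l,r$ by the two consecutive members of $l,l+h,\dots,r$ that enclose $I(x)$.

## 3. CONVERGENCE ANALYSIS

**Theorem 1** (Rate of Convergence). *Suppose that Assumption 1 holds and $f(x^{(0)})-f^*\le h_0$. For every $n$ and every $t\ge t_0(p)$, Algorithm 1 makes at most $t$ calls, all in $\mathcal X$, uses $O(nt)$ arithmetic operations, and returns $\hat x\in\mathcal X$ with*

$$g(\hat x)\le C\,\mathcal R(t).$$

*For $2\le t<t_0(p)$, Step 1 alone achieves this bound.*

*Proof.* By (2) with $\delta=2$, Step 1 gives $f(x)-f^*\le\min\{h_0,4L\}$. Proposition 1 then yields $g(x)^2\le16L\min\{h_0,4L\}$, which settles bounded $t$.

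Now let $t$ be large, so that $k\ge2$ and $(\tau+1)m<Q^3$. The current value $f(x)$ never increases. Call $s$ a *fence* if $f(x)<\phi(s)$. A fence remains a fence and is never again a mode. Since $I(x)$ is an interval,

$$l,r\text{ are fences and }I(x)\cap[l,r]\ne\varnothing\quad\Longrightarrow\quad I(x)\subset(l,r). \tag{5}$$

We claim that some run stops the algorithm. Suppose instead that each run lowers $f$ by more than $2\Delta$.

After Step 2, $f(x)$ is below every value on $\mathcal K_{\rm flat}$. Hence $|I(x)|<m$ from then on, and each step of a run moves the endpoints of $I(x)$ outward by at most $m$.

Just before the run in Step 3, Proposition 3 gives $\phi(l),\phi(r)>f(x)-2\Delta$. So $l$ and $r$ are fences after that run. Also, $I(x)$ lies within $(\tau+1)m<Q^3$ of $s$, and thus $I(x)\subset(l,r)$.

In Step 4, (5) preserves this inclusion under accepted probes and under the steps of a run. Before each run, $f(x)\le\phi(i)+\Delta$ for every probed index $i$, so all these indices are fences afterwards. The update of $l,r$ is therefore well defined for $h=Q^2$ and $h=Q$. For $h=1$, every index in $[l,r]$ becomes a fence, although $x$ has a mode there. This proves the claim.

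The stopping run lowers $f$ by at most $\min\{h_0,2\Delta\}$. By Proposition 1,

$$g(\hat x)^2\le16L\min\{h_0,2\Delta\}/\tau\le C\,\mathcal R(t)^2 .$$

There are at most five runs. Step 3 repeats at most $4L/\Delta$ times, and Step 4 makes at most $4Q$ probes. Each probe takes at most $t^{1/4}$ calls. The total is $5t/6+O(t^{3/4})\le t$ calls and $O(nt)$ operations. □

For example, when $p=2$ and $\epsilon\le L/2$, a gap of $\epsilon$ is reached in $O\big((L/\epsilon)^2/\log^3(L/\epsilon)\big)$ calls from any starting point.

## 4. A MATCHING LOWER BOUND

**Theorem 2** (Optimality). *Let $1<p<\infty$, $a=b=1$, $L,h_0>0$, $t\ge2$ and $n\ge C\log^2t$. Consider any randomized algorithm that makes at most $t$ calls anywhere in $\mathbb R^n$ and outputs $\hat x\in\mathcal X$. There is an $f$ satisfying Assumption 1, with $f(x^{(0)})-f^*\le h_0$ at $x^{(0)}=u_1$, such that with probability at least $3/4$,*

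$$\min_{s\in I(\hat x)}g_s(\hat x)\ge c\,\mathcal R(t).$$

We first build a hard function on a Euclidean space and then embed it in $\mathcal X$. In this section, $|\cdot|$ is the Euclidean norm and $k$ indexes the levels of a tree.

### 4.1. A Function on a Binary Tree

Take a root at level $N\ge3$. An internal node $v$ has a left child $v0$ and a right child $v1$, both one level lower. A node is a leaf if its level is $0$, or if its level is $\lfloor k/2\rfloor$ and the last left turn on its path from the root was made at a node of level $k$.

Number the leaves $1,\dots,T$ from left to right. For internal $v$, let $\ell(v)$ be the last leaf below $v0$, and give $v$ the number of that leaf. This matches the internal nodes with the leaves $1,\dots,T-1$. If $v$ has level $k$, then $\ell(v)$ has level $\lfloor k/2\rfloor$.

The number $\lambda_k$ of leaves below such a $v0$ satisfies $\lambda_k=1+\sum_{\lfloor k/2\rfloor<i<k}\lambda_i$. Thus $r_k=2^{-k}\lambda_k$ obeys $r_2=r_3=1/4$ and, for $i\ge2$, $r_{2i+1}=r_{2i}=r_{2i-1}-2^{-i}r_i$. It follows that $r_k\ge\frac14-\frac14\sum_{i\ge2}2^{-i}=\frac18$. Hence

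$$T\ge2^N/8. \tag{6}$$

The variable is $y=(y_1,\dots,y_N)$, with $y_k\in\mathbb R^{d_k}$ and $d_k=24k$. Each internal node $v$ of level $k$ receives an independent uniform *key* $e_v\in\{\pm d_k^{-1/2}\}^{d_k}$. Set

$$G_k=2^{k/8},\qquad R_k=4\cdot2^{k/2},\qquad D_0=64,\qquad D_k=2D_{k-1}+8G_kR_k .$$

Then $4G_k\le R_k$ and $64\cdot2^k\le D_k\le C2^k$.

Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define three functions, each vanishing at $-\infty$, by

$$\begin{aligned}
\Psi_k'(r)&=G_k\chi(r/G_k)+R_k\chi\big(r/(4R_k)\big),\\
W_k'(r)&=2G_k\chi(r/G_k)\big[1-\chi\big(r/(2R_k)\big)\big],\\
V_k'(r)&=2G_k\big[1-\chi\big(|r|/(4G_k)\big)\big].
\end{aligned}$$

For internal $v$ of level $k$, put $\sigma_v=2e_v^Ty_k-|y_k|$ and $\chi_v=\chi(\sigma_v/R_k)$. Assign $P=0$ to leaf $T$, and define

$$P_{\ell(v)}=V_k(e_v^Ty_k),\qquad P_v=(1-\chi_v)P_{v0}+\chi_v(P_{v1}+D_{k-1})+W_k(\sigma_v),$$

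$$\Phi(y)=\sum_k\Psi_k(|y_k|)-P_{\rm root}(y).$$

Since $\sigma_v\le|y_k|$, the terms $\chi_v$, $W_k(\sigma_v)$ and $\Psi_k(|y_k|)$ vanish near $y_k=0$, so $\Phi$ is smooth. We have $W_k\le8G_kR_k$ and $V_k\le32G_k^2\le D_{\lfloor k/2\rfloor}$. By induction, $0\le P_v\le D_k$ at every node of level $k$. In particular, $\Phi(0)\le0$ and $\Phi\ge-D_N$.

Consider a walk from the root that turns right at $v$ with probability $\chi_v$. Let $\pi_v(y)$ be the probability that it visits $v$, and write $\pi_T$ for that of leaf $T$. Let $\nabla_k$ denote the gradient in $y_k$.

**Proposition 4.** *For all keys and all $y$:*

*(i) $|\nabla_k\Phi|\le CR_k$ and $\|\nabla^2\Phi\|\le C$;*

*(ii) $y_k^T\nabla_k\Phi\ge-C_1R_k|\nabla_k\Phi|$ for a constant $C_1\ge8$;*

*(iii) if $\pi_T(y)=0$, then $|\nabla_k\Phi|\ge G_k/2$ for some $k$.*

*Proof.* Put $\hat y_k=y_k/|y_k|$, with $\hat y_k=0$ at the origin. Summing over the internal nodes of level $k$,

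$$\nabla_k\Phi=\Psi_k'(|y_k|)\hat y_k-\sum_v\pi_v\big[A_v(2e_v-\hat y_k)+B_ve_v\big], \tag{7}$$

where

$$A_v=R_k^{-1}\chi'(\sigma_v/R_k)(P_{v1}+D_{k-1}-P_{v0})+W_k'(\sigma_v),$$

and $B_v$ is $V_k'(e_v^Ty_k)$ times the probability that a walk from $v$ ends at $\ell(v)$. We have

$$\sum_v\pi_v\le1,\qquad0\le A_v\le C\min\{R_k,|y_k|\},\qquad0\le B_v\le2G_k .$$

(i) The gradient bound follows from (7). For the Hessian, first differentiate (7) in $y_k$. The weights $\pi_v$ do not depend on $y_k$, and the derivatives of $\Psi'_k$, $A_v$ and $B_v$ are $O(1)$. The derivative of $\hat y_k$ has norm $1/|y_k|$, and it is multiplied by coefficients of size $O(|y_k|)$. The diagonal blocks are thus $O(1)$.

Next differentiate (7) in $y_j$ with $j>k$. Since $\sum_v|\nabla_j\pi_v|\le C/R_j$, the weights contribute $O(R_k/R_j)$. The coefficient $B_v$ does not depend on $y_j$. The coefficient $A_v$ can depend on $y_j$ only through the last leaf below $v$, and only if $j\le2k$; this contributes $O(G_j/R_k)$. Both contributions are $O(2^{-(j-k)/4})$. Summing along the block rows of the symmetric Hessian proves the bound.

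(ii) Note that $y_k^T(2e_v-\hat y_k)=\sigma_v$. Also, $A_v=0$ if $\sigma_v\ge4R_k$, and $B_v=0$ if $e_v^Ty_k\ge8G_k$. Hence $y_k^T\nabla_k\Phi\ge\Psi_k'(|y_k|)|y_k|-CR_k^2$. Because $\Psi'_k\ge R_k$ beyond $8R_k$, this is non-negative for $|y_k|\ge C_1R_k$ when $C_1$ is large. For smaller $|y_k|$, use the Cauchy-Schwarz inequality.

(iii) Suppose that $|\nabla_k\Phi|<G_k/2$ for all $k$. If an internal node $v$ of level $k$ has $\pi_v=1$, then

$$\nabla_k\Phi=(\Psi_k'+A_v)\hat y_k-(2A_v+B_v)e_v,\qquad e_v^T\nabla_k\Phi\le\Psi_k'-A_v-B_v. \tag{8}$$

We claim that $|y_k|\le4G_k$ or $\sigma_v\ge2R_k$. If both fail, there are two cases.

- If $\sigma_v<|y_k|/2$, then $e_v^T\hat y_k<3/4$, so $\hat y_k$ is at distance more than $1/2$ from the ray through $e_v$. As $\Psi_k'\ge G_k$, (8) gives $|\nabla_k\Phi|>G_k/2$.
- If $\sigma_v\ge|y_k|/2$, then $2G_k<\sigma_v<2R_k$ and $|y_k|<4R_k$. So $A_v\ge2G_k$ and $\Psi_k'=G_k$, and (8) gives $e_v^T\nabla_k\Phi\le-G_k$.

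Both cases contradict the supposition, which proves the claim.

It follows that $\chi_v\in\{0,1\}$. By induction from the root, the walk is deterministic, and it turns left only where $|y_k|\le4G_k$. If it ended at some $\ell(v)$, it would have turned left at $v$. Then $\Psi_k'\le G_k$ and $B_v=2G_k$, and (8) would again give a contradiction. So the walk ends at leaf $T$, and $\pi_T=1$. □

**Proposition 5.** *If an algorithm adaptively queries $\Phi$ at $t$ points, the probability that $\pi_T>0$ at one of them is at most $2t/T$.*

*Proof.* Fix the algorithm's random seed. We maintain a counter $J$, initially $0$, and disclose the keys of all nodes numbered at most $J$. While $J<T$, call $v$ *exposed* if leaf $J+1$ lies in its left subtree. There is at most one exposed node per level. A query *hits* an exposed node $v$ if $\sigma_v>0$.

After a query, let $v^*$ be the highest node hit, or leaf $J+1$ if there is no hit. Advance the counter to the number $J'$ of the last leaf in the subtree of $v^*$. The increment is one if there is no hit, and lies in $[1,2^k]$ if the highest hit has level $k$. Every key that was hit is now disclosed.

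Each leaf numbered above $J'$ lies in the right subtree of an exposed proper ancestor of $v^*$. Each internal node numbered above $J'$ is such an ancestor or lies in such a subtree. These ancestors $v$ were not hit, so $\chi_v=0$ and $P_v=P_{v0}$ near the query. The answer is therefore determined by the disclosed keys, and $\pi_T=0$ unless $J'=T$.

Condition on the past counter values and the disclosed keys. These determine all past queries and the next one. The only condition on each undisclosed key is that it was not hit while its node was exposed. A node of level $k$ is exposed during at most $2^k$ queries. For fixed $y$, Hoeffding's inequality [13] gives

$$\Pr\{e_v^Ty_k>|y_k|/2\}\le e^{-d_k/8}\le20^{-k}.$$

The conditional probability of a hit at level $k$ is thus at most $20^{-k}/(1-10^{-k})\le2\cdot20^{-k}$. The expected increment is at most $1+2\sum_{k\ge1}10^{-k}<2$. Markov's inequality for the counter after $t$ queries completes the proof. □

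### 4.2. Embedding in the Unimodal Set

The set $\mathcal K_1$ is widest near its first coordinates. Both ends of the tree need this room, since the low levels have small gradients and the high levels have large radii. We order the blocks accordingly.

*Proof of Theorem 2.* For $p<2$, Euclidean smoothness implies Assumption 1 with the same $L$, and $\beta$ is unchanged. So assume $p\ge2$, where $\beta=2-1/p$. Let $N$ be the least integer with $2^N\ge64(t+1)$. Put $d=\sum_kd_k$ and $n_0=2d+2=O(\log^2t)$, so that $n\ge n_0$.

*The linear map.* Split $\{1,\dots,d\}$ into consecutive blocks of sizes $d_k$, in the order

$$k=1,\dots,\lfloor\sqrt N\rfloor,\ N,\ N-1,\dots,\lfloor\sqrt N\rfloor+1 .$$

Let $\nu_k$ be the last index of block $k$. Then $\nu_k\le24k^2$ for $k\le\sqrt N$, and $\nu_k\le48N(N-k+1)$ for all $k$. Hence $\nu_k\le48\min\{k^4,N(N-k+1)\}$. Define

$$\theta_j(x)=j(x_j-x_{j+1}),\qquad z_i(x)=\frac{\theta_{2i}(x)-\theta_{2i+1}(x)}{i},\qquad\omega_k=\frac{k^{1/p-1/2}}{\min\{k,N-k+1\}}.$$

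Let $Z_kx=\omega_k(z_i(x))_{i\in\text{block }k}$ and $Z=(Z_1,\dots,Z_N)$. Block $k$ involves $O(k)$ coordinates of $x$, each at most twice and with a bounded coefficient. Hölder's inequality gives $|Z_kx|\le C\|x\|_p/\min\{k,N-k+1\}$, and so $|Zx|\le C\|x\|_p$.

Put $\kappa_k=\nu_k\sqrt{d_k}/\omega_k$. Then $\kappa_k\le C\min\{k^6,N^\beta(N-k+1)^2\}$, which gives

$$\kappa_k\le CG_k,\qquad\sum_k\kappa_kR_k\le C2^{N/2}N^\beta. \tag{9}$$

Moreover,

$$\sum_k\kappa_k|y_k|\le\tfrac14\ \Longrightarrow\ y=Zw\text{ for some }w\in\mathcal K_1\text{ supported in }[1,n_0]\text{ with }w_1\ge\tfrac34. \tag{10}$$

Indeed, $\theta_j(u_i)$ is one if $i=j$ and zero otherwise. To realize prescribed values $z_i$, put weight $i|z_i|$ on $u_{2i}$ or $u_{2i+1}$, according to the sign of $z_i$. These weights sum to at most $\sum_k\kappa_k|y_k|$. Put the remaining weight on $u_1$, for which $Zu_1=0$.

*The objective.* Let $\Lambda=C_22^{N/2}\max\{N^\beta,\sqrt{L/h_0}\}$ with $C_2$ large. By (9), we may assume $\Lambda\ge8C_1\sum_k\kappa_kR_k$. Put $f_1(x)=\Lambda^{-2}\Phi(\Lambda Zx)$. By Proposition 4(i) and $|\Phi(0)|\le D_N$, there is a constant $C_3$, independent of $C_2\ge1$, that bounds $|f_1|$, $\|\nabla f_1\|_q$ and the Lipschitz constant of $\nabla f_1$ on $\mathcal M$. Define

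$$f_2(x)=\eta(x_1)\big(f_1(x)-C_3\big)+\big(\tfrac34-x_1\big)_+^2+\zeta^Tx .$$

Here $\eta(r)=\chi(8r-3)$, which vanishes for $r\le1/2$ and equals one for $r\ge5/8$. The vector $\zeta$ has $\zeta_j=0$ for $j\le n_0$ and $\zeta_j=2j-n_0-1$ otherwise. It is non-decreasing, and $\zeta^Tu_s=(s-n_0)_+$.

The function $f_2$ satisfies Assumption 1 with a constant $L_0$ that depends only on $p$. Also, $f_2(u_1)\le-C_3$, while $f_2\ge-C_3-D_N/\Lambda^2$ on $\mathcal X$. Thus $f=(L/L_0)f_2$ has the required smoothness, and $f(u_1)-f^*\le h_0$ for large $C_2$.

A call to $f$ can be simulated with one query to $\Phi$. Count the output as a further query. By (6) and Proposition 5, $\pi_T(\Lambda Z\hat x)=0$ with probability at least $3/4$. By averaging, this also holds for some fixed keys.

Since $L/\Lambda\ge c\,\mathcal R(t)$, it remains to show that the gap $g_s(x)$ of $f_2$ is at least $c/\Lambda$ whenever $x\in\mathcal K_s$ and $\pi_T(y)=0$, where $y=\Lambda Zx$.

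*The case $s=1$.* By Proposition 4(iii), there is a $j$ with $|\nabla_j\Phi(y)|\ge G_j/2$. For each $k$, let $y'_k$ point opposite to $\nabla_k\Phi(y)$, or in any direction if that gradient vanishes. Give it length $C_1R_k$ for $k\ne j$, and length $C_1R_j+\Lambda/(8\kappa_j)$ for $k=j$.

Then (10) provides $w\in\mathcal K_1\subset\widetilde{\mathcal K}_1$ with $\Lambda Zw=y'$. By Proposition 4(ii) and (9),

$$\nabla f_1(x)^T(x-w)=\Lambda^{-2}\sum_k\nabla_k\Phi(y)^T(y_k-y_k')\ge\frac{G_j}{16\kappa_j\Lambda}\ge\frac c\Lambda .$$

Since $\zeta^Tw=0$,

$$\begin{aligned}
\nabla f_2(x)^T(x-w)={}&\eta(x_1)\nabla f_1(x)^T(x-w)\\
&+\big[2(\tfrac34-x_1)_++\eta'(x_1)(C_3-f_1(x))\big](w_1-x_1)+\zeta^Tx .
\end{aligned}$$

The bracket is non-negative and vanishes for $x_1\ge3/4$, so all three terms are non-negative. If $x_1\ge5/8$, the first is at least $c/\Lambda$. Otherwise the second is at least $1/32$.

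*The case $s\ge2$.* Here $x_1\le1/s$, so $\eta(x_1)=\eta'(x_1)=0$. The vector $x$ is a convex combination of vectors $u_J$ with $s\in J$. As $\zeta$ is non-decreasing, $\zeta^Tx\ge\zeta^Tu_s$. Taking $w=u_{s-1}\in\widetilde{\mathcal K}_s$ gives

$$\nabla f_2(x)^T(x-w)\ge\frac12\Big(\frac1{s-1}-\frac1s\Big)+\mathbf 1\{s>n_0\}\ge\frac1{2n_0^2}.$$

This is at least $c/\Lambda$, because $n_0=O(N^2)$ and $\Lambda\ge2^{N/2}$. □

## 5. CONCLUSIONS

For non-convex objectives that are smooth in $\ell_p$, $1<p<\infty$, the best dimension-free bound on the dual gap over unimodal vectors of bounded mass is $\Theta(\mathcal R(t))$. In the Euclidean case, this improves the rate of [1] by a factor of $(\log t)^{3/2}$ with $O(n)$ operations per call on average. The gain is asymptotic, and the constants have not been optimized. The lower bound uses fixed mass and $n\ge C\log^2t$. The exact rates in smaller dimensions and for $p\in\{1,\infty\}$ are not determined here.
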